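# Discrete Filtering with Lookahead: Tight Converses to the Causally Conditioned Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal filtering, with lookahead $l$, of an arbitrary finite-alphabet source observed through a discrete memoryless channel. Yan, Jeong, Sagan and Weissman bounded the loss from below in terms of $\eta$, the per-symbol entropy of the source causally conditioned on the observations. We determine how far above this bound the loss can lie.

For every invertible channel the Hamming loss is $O((l+1)\eta)$, and this order is attained. For channels with positive entries and distinct rows, and for erasure channels, we find the largest Hamming loss compatible with $\eta$, up to constants and uniformly in $\eta$ and $l$. It becomes of order one when $\eta$ has order $l^{-1/2}$.

We also prove a sharp threshold for invertible channels and bounded losses whose least favorable prior is unique and fully supported. As $l\to\infty$, a source can be as hard to filter as the worst memoryless source when $\sqrt l\,\eta$ is above $\sqrt{V/(2\pi)}$, and cannot when it is below. Here $V$ is the conditional information variance of the channel at that prior.

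## I. Introduction

A filter with lookahead $l$ estimates each symbol $X_t$ of a source from the noisy observations $Z^{t+l}$. Its optimal average loss $L$ is hard to compute even when the source is known, so one looks for information measures that control it. Yan, Jeong, Sagan and Weissman [1, Theorem III.11] proved that, for subtractive losses,

$$L\ \ge\ \phi^{-1}(\eta),\qquad \eta=\frac1n\sum_{t=1}^n H(X_t\mid X^{t-1},Z^{t+l}),\tag{1}$$

where $\phi(D)$ is the largest entropy of an error variable with expected loss at most $D$. The quantity $\eta$ is the uncertainty left to a filter that is told the true past symbols. A real filter is not told them, and its errors may propagate. How much can (1) miss for this reason?

Relations between information and estimation are well developed for the Gaussian channel [2], including finite lookahead [3]. Gorle and Weissman [4] recently obtained such identities for discrete channels under Poisson sampling. In coding theory, area theorems [5], [6] express the equivocation as an integral of symbolwise quantities over a family of channels. Decoders that are told the past appear in the fixed-delay converses of Pinsker [7] and Sahai [8]. For streaming codes, Lee, Tan and Khisti gave an achievable second-order rate in the central limit regime [9], and a matching moderate deviations converse for output-symmetric channels [10]. These fixed-delay results concern messages arriving at a prescribed rate, whereas (1) concerns arbitrary sources. The upper bounds on $L$ in [1] use the mutual information, and do not vanish when the information rate is positive. We know of no earlier upper bound on $L$ in terms of $\eta$.

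We prove such upper bounds and construct sources that attain them. We characterize the channels for which small $\eta$ forces small Hamming loss at fixed lookahead. For positive channels with distinct rows, and for erasure channels, we find the order of the worst Hamming loss at every $\eta$ and $l$. For invertible channels with a unique, fully supported least favorable prior, we find the leading constant of the smallest $\eta$ at which the loss can be maximal. As in (1), sources need not be stationary, and our extremal sources are not.

Section II fixes notation and records two lemmas. Section III bounds the loss, and Section IV gives the sharp threshold. Section V evaluates the results on the channel used in the experiments of [1], and Section VI concludes. Each theorem is followed by an outline of its proof, and complete proofs are in the Appendix.

## II. Problem Setting

### A. Notation and Definitions

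- The alphabets $\mathcal A_X$ and $\mathcal A_Z$ are finite, with $|\mathcal A_X|\ge2$, and $\Pi(x,z)$ is the channel matrix. We call $\Pi$ *invertible* if it has full row rank, and *positive* if all its entries are positive.
- Distributions are row vectors. An input law $p$ has output law $p\Pi$ and mutual information $I(p)$. Logarithms are natural.
- We write $m=l+1$, where $l\ge0$. The letters $c,C$ denote positive constants that depend only on $\Pi$ and may change between occurrences.
- $P_e(X\mid W)$ is the least probability of error in guessing $X$ from $W$. It satisfies $P_e(X\mid W)\le H(X\mid W)$.

A *source* is any law of $X^{n+l}$, and $Z^{n+l}$ is its channel output. For a bounded loss $\Lambda\ge0$, put

$$L=\frac1n\sum_{t=1}^n\inf_{\hat X_t}\mathbb E\,\Lambda\big(X_t,\hat X_t(Z^{t+l})\big).$$

Let $R(p)$ be the Bayes risk for estimating $X\sim p$ from one channel output. It is continuous in $p$. Since the channel is memoryless,

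$$L=\frac1n\sum_{t=1}^n\mathbb E\,R\Big(P_{X_t\mid Z^{t-1},Z_{t+1}^{t+l}}\Big)\ \le\ R^*:=\max_pR(p).\tag{2}$$

**Definition II.1 (Worst-case loss).** For $h\ge0$,
$$L_l^*(h)=\limsup_{n\to\infty}\ \sup\{L:\text{ sources with }\eta\le h\}.$$

**Definition II.2 (Separating channel).** A nonnegative measure on $\mathcal A_X$ is *unambiguous* if the rows of $\Pi$ indexed by its support have pairwise disjoint supports. The channel is *separating* if distinct unambiguous input laws have distinct output laws.

Invertible channels are separating. So is any channel with distinct rows and a positive column, because its unambiguous laws are the point masses.

### B. Properties

Put
$$\eta_t=H(X_t\mid X^{t-1},Z^{t+l}),\qquad \rho_t=I(X^{t-1};Z_{t+l}\mid Z^{t+l-1}).$$
Thus $\eta_t$ is the uncertainty created at time $t$, and $\rho_t$ is the old uncertainty resolved at time $t$. The next lemma is a form of the conservation law for directed information [11].

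**Lemma II.3 (Conservation).** We have $\sum_{t=1}^n\rho_t\le n\eta$. For $0\le a\le t\le n$,

$$H(X_{a+1}^t\mid X^a,Z^{t+l})\le\sum_{v=a+1}^t\eta_v,\qquad I(X^a;Z_{a+l+1}^{t+l}\mid Z^{a+l})\le\sum_{v=a+1}^t\rho_v.\tag{3}$$

*Proof.* The nonnegative sequence $H(X^t\mid Z^{t+l})$ starts at $0$ and has increments $\eta_t-\rho_t$. Both parts of (3) follow by expanding with the chain rule and comparing term by term. ∎

**Lemma II.4 (Removing side information).** If $\Pi$ is separating and $W-X-Z$ is a Markov chain of finite-valued variables with $P_{Z|X}=\Pi$, then
$$P_e(X\mid Z)\le C\big[P_e(X\mid W,Z)+I(W;Z)\big].$$

The point of the lemma is that $I(W;Z)$ enters linearly. Pinsker's inequality, as used for the mismatch bounds in [1], would give its square root.

## III. Bounding the Optimal Loss

In this section $\Lambda$ is the Hamming loss. The bound (1) is nearly attained by some sources at every lookahead. On a positive channel, take an i.i.d. source on two letters, one of which has probability $\delta$. Then $L\le\delta$ and $\eta\ge\delta\log(1/\delta)-C\delta$, so $L/\phi^{-1}(\eta)\to1$ as $\delta\to0$. We now study the opposite extreme.

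### A. General Channels

**Theorem III.1 (Linear converse).**

(a) If $\Pi$ is separating, then $L\le Cm\eta$ for all $n$, all $l$ and all sources.

(b) If $\Pi$ is not separating, there is a stationary source with $L\ge c$ and $\eta\le(\log2)/n$ for all $n$ and $l$.

(c) For the invertible channel on $\mathbb Z_3$ that maps $x$ to $x$ or $x+1$ with equal probabilities, $L_l^*(h)\ge c\min\{1,mh\}$ for all $l$ and $h$.

For (a), we give the filter the symbols $X^{t-m}$ and then remove them by Lemma II.4. Both resulting terms are controlled by Lemma II.3. Part (c) shows that (a) is the best possible bound for the class of invertible channels.

### B. Channels with a Common Output

The bound improves when some output is reachable from every input. This includes every binary-input channel that is not noiseless. Define $\Psi_m(0)=0$ and

$$\Psi_m(h)=\min\left\{1,\ \ mh,\ \ h\sqrt{m\log\Big(e+\frac1{h\sqrt m}\Big)}\right\}.$$

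**Theorem III.2 (Exact order).** Suppose that $\Pi$ has distinct rows and a positive column.

(a) For all $n$, all $l$ and all sources, $L\le C\,\Psi_m(\eta)$.

(b) If moreover $\Pi$ is positive, or is an erasure channel with erasure probability in $(0,1)$, then for all $l$ and $h$,
$$c\,\Psi_m(h)\le L_l^*(h)\le C\,\Psi_m(h).$$

The upper bound compares $\Pi$ with a slightly better and a slightly worse channel, in the spirit of the area theorems [5], [6]. On the better channel, small $\eta$ gives small error to a filter that knows the remote past. On the worse channel, small $\rho_t$ makes that knowledge nearly worthless. The channels are so close that a window of length $O(m)$ cannot reliably distinguish them. The lower bound uses a random block code, punctured at a length where its equivocation is falling quickly.

## IV. A Sharp Threshold for Maximal Loss

We return to a general bounded loss. By (2), the hardest sources have loss $R^*$. One of them is the i.i.d. source whose marginal maximizes $R$. We ask how small $\eta$ can be for an equally hard source.

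For $p(x)\Pi(x,z)>0$, let

$$\xi_p(x,z)=\log\frac{p\Pi(z)}{\Pi(x,z)}+D\big(\Pi(x,\cdot)\,\|\,p\Pi\big),\qquad V(p)=\sum_{x,z}p(x)\Pi(x,z)\,\xi_p(x,z)^2 .$$

The function $\xi_p(x,\cdot)$ has mean zero under $\Pi(x,\cdot)$, and $V(p)$ is the conditional information variance [12].

**Theorem IV.1 (Sharp threshold).** Suppose that $\Pi$ is invertible, that $R$ has a unique maximizer $p^*$, and that $p^*$ has full support. Put
$$\alpha^*=\sqrt{\frac{V(p^*)}{2\pi}}.$$

(a) If $\alpha>\alpha^*$, then $L_l^*(\alpha/\sqrt l)=R^*$ for all sufficiently large $l$.

(b) If $0\le\alpha<\alpha^*$, then $\limsup_{l\to\infty}L_l^*(\alpha/\sqrt l)<R^*$.

The source in (a) is a random tree code whose rate is barely above $I(p^*)$. A filter that knows the past pays only for unfavorable noise in the current block. Without the past, ambiguity accumulates, and a soft covering argument (cf. [13]) makes the next blocks look i.i.d.

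Part (b) has two steps. We first resample the noise one symbol at a time. This bounds the uncertainty created in a long interval from below by a sum of the variables $\xi_{p^*}(X_t,Z_t)$ and a term unaffected by that noise. The approximation errors form one forward and one backward martingale, a device reminiscent of [14]. We then force the noise fluctuations to repeat with a period slightly longer than $l$. No single window detects this change, but the fluctuations now add coherently. This step is a probabilistic analogue of the periodic erasure argument for burst-correcting codes [15].

## V. The Erasure Channel Case

The experiments in [1] add independent equiprobable $\pm1$ noise to a $\pm1$ source. This is the binary erasure channel with erasure probability $1/2$. Under Hamming loss, $R(p)=\frac12\min\{p(-1),p(1)\}$. Hence $p^*$ is uniform, $R^*=1/4$ and $V(p^*)=(\log2)^2/4$. The threshold is

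$$\alpha^*=\frac1{2\sqrt{2\pi}}\ \text{bits}=0.19947\ldots\ \text{bits}.$$

For every large $l$, there are sources with $\eta\le0.2/\sqrt l$ bits whose loss tends to $1/4$ as $n\to\infty$, the same as for fair coin tosses. For these sources the right side of (1) is $O(1/(\sqrt l\log l))$. If $0.2$ is replaced by $0.199$, the worst-case loss stays a fixed distance below $1/4$ for all large $l$.

## VI. Conclusion

On separating channels, the causally conditioned entropy controls the optimal Hamming loss from both sides. The gap between the two sides must grow with the lookahead. We found its exact order for positive channels with distinct rows and for erasure channels. Under the hypotheses of Theorem IV.1, we also found the exact threshold for maximal loss.

Two cases remain open. The first is the order of $L_l^*$ for a general separating channel without a positive column. The second is the threshold when $R$ has several maximizers. An example is Hamming loss on the binary symmetric channel, where Theorem III.2 applies but Theorem IV.1 does not.

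## Appendix: Proofs

**Proof of Lemma II.4.** Here $R$ is the Hamming risk. For nonnegative measures on $\mathcal A_X$, put $d(\mu,\nu)=\|\sqrt{\mu\Pi}-\sqrt{\nu\Pi}\|_2^2$.

*Pruning.* Every law $p$ has an unambiguous submeasure $p^\circ\le p$ with $\|p-p^\circ\|_1\le CR(p)$. To obtain it, order the inputs by decreasing probability and delete each $x$ that shares an output $z$ with an earlier input $x'$. For a deleted $x$,
$$R(p)\ge\min\{p(x)\Pi(x,z),\,p(x')\Pi(x',z)\}\ge c\,p(x).$$

*Comparison.* We claim that, for unambiguous measures $\mu,\nu$,

$$\nu(x)=0\quad\Longrightarrow\quad\mu(x)\le C\,d(\mu,\nu).\tag{4}$$

If not, homogeneity gives an input $x$ and unambiguous $\mu_j,\nu_j$ with $\mu_j(x)=1$, $\nu_j(x)=0$ and $d(\mu_j,\nu_j)\to0$. Pass to a subsequence on which both supports are fixed and all coordinates converge in $[0,\infty]$. Let $\mu,\nu$ be the limits, with infinite coordinates replaced by zero.

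The sequences $\mu_j\Pi$ and $\nu_j\Pi$ diverge on the same set of outputs. Off this set, $\mu\Pi=\nu\Pi$. On it, both $\mu\Pi$ and $\nu\Pi$ vanish, since each output is reachable from at most one input in each support. So $\mu$ and $\nu$ are unambiguous, have the same output measure and hence the same positive mass, and differ at $x$. This contradicts separation.

*Conclusion.* Let $p=P_X$, $p_w=P_{X|W=w}$ and $\beta_w=R(p_w)+D(p_w\Pi\|p\Pi)$. Then $\beta:=\mathbb E\beta_W=P_e(X|W,Z)+I(W;Z)$. Squared Hellinger distance is bounded by $\ell_1$ distance and, for probability laws, by relative entropy. Therefore $d(p_w^\circ,p)\le C\beta_w$.

Choose $w_0$ with $\beta_{w_0}\le\beta$, and let $S$ be the support of $p_{w_0}^\circ$. The triangle inequality, (4) and the pruning bound give $p_w(S^c)\le C(\beta_w+\beta)$. Averaging gives $p(S^c)\le C\beta$. Finally, the rule that outputs the unique member of $S$ compatible with $Z$, if there is one, errs only when $X\notin S$. ∎

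**Lemma A.1 (Block sources).** Let $\mathcal C$ be uniform on a finite family of codebooks of length $k\le m$. Let $X^k$ be the codeword of an independent uniform message $U$. Put $A=H(U\mid Z^k,\mathcal C)$ and $\varepsilon=\frac1k\sum_{u\le k}P_e(X_u\mid Z^k,\mathcal C)$. If $A>0$, then under Hamming loss
$$L_l^*(h)\ge\varepsilon\min\{1,hk/A\}.$$

*Proof.* Assume $h>0$. Fill a fraction $\lambda<\min\{1,hk/A\}$ of the positions with independent blocks, cycling through the family of codebooks. Fill the remaining positions with a fixed letter. Since $k\le m$, the whole output of a block is visible when any of its symbols is estimated. As $n\to\infty$, we have $L\to\lambda\varepsilon$ and $\limsup\eta\le\lambda A/k<h$. ∎

**Proof of Theorem III.1.** (a) Fix $t$, and let $a=(t-m)^+$ and $W=X^a$. Apply Lemma II.4 conditionally on $(Z^{t-1},Z_{t+1}^{t+l})$ and then use the chain rule:

$$P_e(X_t\mid Z^{t+l})\le C\big[H(X_t\mid W,Z^{t+l})+I(W;Z_t^{t+l}\mid Z^{t-1})\big]\le C\sum_{v=a+1}^t(\eta_v+\rho_v).$$

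The last step is (3), because either $W$ is empty or $a+l=t-1$. When we sum over $t$, each $v$ appears at most $m$ times. Lemma II.3 finishes the proof.

(b) Let $p\ne p'$ be unambiguous with $p\Pi=p'\Pi$. Let a fair coin $W$ choose between the i.i.d. sources $p$ and $p'$. The pair $(W,Z_t)$ determines $X_t$, so
$$n\eta\le\sum_tI(W;X_t\mid X^{t-1},Z^t)\le\log2.$$
The output sequence is independent of $W$, so (2) gives $L=R((p+p')/2)$. If this were zero, $(p+p')/2$ would be unambiguous. The rows in its support would then be linearly independent, forcing $p=p'$.

(c) Draw $1+\lceil(3/2)^m\rceil$ independent uniform codewords of length $m$. The posterior of the message is uniform on the indices of the codewords compatible with the output. The number $N$ of incorrect such indices is binomial with mean in $[1,2]$. Thus $A=\mathbb E\log(1+N)\le\log3$ and $\mathbb P(N\ge1)\ge1-1/e$.

Given the output and the compatible indices, the letters of those codewords at a fixed position are i.i.d. uniform on two values. If $s$ is the fraction taking the first value, then
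$$\mathbb E\min\{s,1-s\}\ge\mathbb E\,s(1-s)=\frac{N}{4(N+1)}.$$
So $\varepsilon\ge(1-1/e)/8$, and Lemma A.1 applies. ∎

**Proof of Theorem III.2(a).** The channel is separating, so $L\le C\min\{1,m\eta\}$. It remains to prove the third bound in $\Psi_m$ when $\eta>0$. Put
$$y=\log\Big(e+\frac1{\eta\sqrt m}\Big),\qquad\theta=\frac{c_0}{\sqrt{my}},$$
where $c_0>0$ is a sufficiently small constant.

Let $z_0$ index a positive column, and define $\Pi_s(x,z)=(1-s)\Pi(x,z)+s\mathbf 1\{z=z_0\}$. Both $\Pi_\theta$ and $\Pi_{-\theta}$ are channels with the same support as $\Pi$, and their entries differ from those of $\Pi$ by factors $1+O(\theta)$. Couple three outputs as follows, independently over time given the source:

- $Z_t^+$ is the output of $\Pi_{-\theta}$.
- $Z_t$ is $Z_t^+$ overwritten by $z_0$ with probability $\theta/(1+\theta)$. Its channel is $\Pi$.
- $Z_t^-$ is $Z_t$ overwritten by $z_0$ with probability $\theta$. Its channel is $\Pi_\theta$.

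We use two elementary facts. First, suppose $\tilde Y$ is $Y$ overwritten by a constant with probability $s$, by a coin independent of $(W,Y,\mathcal F)$. Revealing the coin shows that $I(W;\tilde Y|\mathcal F)\le(1-s)I(W;Y|\mathcal F)$. Hence

$$I(W;Y\mid\tilde Y,\mathcal F)\ge s\,I(W;Y\mid\mathcal F).\tag{5}$$

Second, Pinsker's inequality and the distinctness of the rows give

$$I(p)\ge\frac18\sum_{x,x'}p(x)p(x')\|\Pi(x,\cdot)-\Pi(x',\cdot)\|_1^2\ge c\big(1-\max_xp(x)\big).\tag{6}$$

Partition $\{1,\dots,n\}$ into blocks $B=(jm,t]$, where $t=\min\{(j+1)m,n\}$. Fix one block, and put $a=(jm-l)^+$ and $W=X^a$. For $a<u\le t$, define
$$\mathcal F_u=\big(W,\ (Z^+)_{a+1}^{u-1},\ Z_{u+1}^{u+l}\big),\qquad\mathcal G_u=\big(Z^{u-1},\ (Z^-)_{u+1}^{u+l}\big).$$

*Step 1: the better channel.* Let $G_u=H(X^u\mid Z_u^+,\mathcal F_u)$ and $G_a=0$. The chain rule gives $H(X^u\mid Z_u,\mathcal F_u)\le G_{u-1}+\eta_u$. By (5), data processing and (6),
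$$H(X^u\mid Z_u,\mathcal F_u)-G_u=I(X^u;Z_u^+\mid Z_u,\mathcal F_u)\ge\frac\theta2I(X_u;Z_u\mid\mathcal F_u)\ge c\theta P_e(X_u\mid\mathcal F_u).$$
Summing over $u$ and using $G_t\ge0$ gives

$$\sum_{u\in B}P_e(X_u\mid\mathcal F_u)\le\frac C\theta\sum_{v=a+1}^t\eta_v.\tag{7}$$

*Step 2: change of measure.* Take the optimal rule for $\mathcal F_u$ and apply it to $(W,Z_{a+1}^{u-1},(Z^-)_{u+1}^{u+l})$. Given the source sequence, the old and new observations have product laws on at most $3m$ coordinates.

Under the new law, the log-likelihood ratio of new to old is a sum of independent terms, each bounded in absolute value by $C\theta$ and with mean at most $C\theta^2$. For small $c_0$, the sum has mean at most $1$, and by Hoeffding's inequality it exceeds $2$ with probability at most $e^{-y}$. Therefore

$$P_e(X_u\mid W,\mathcal G_u)\le e^2P_e(X_u\mid\mathcal F_u)+e^{-y}.\tag{8}$$

*Step 3: the worse channel.* Suppose $j\ge1$, so that $a+l=jm$. Starting from $Z^{jm}$, reveal for each $u\in B$ in turn the symbols of $Z^-$ up to time $u+l$, followed by $Z_u$. Once $Z_v$ is known, $Z_v^-$ can be dropped from the conditioning. By (5), the chain rule, data processing and (3),

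$$\theta\sum_{u\in B}I(W;Z_u\mid\mathcal G_u)\le\sum_{u\in B}I(W;Z_u\mid Z_u^-,\mathcal G_u)\le I(W;Z_{jm+1}^{t+l}\mid Z^{jm})\le\sum_{v=a+1}^t\rho_v.\tag{9}$$

For $j=0$ this holds trivially, since $W$ is empty.

*Step 4: combining the bounds.* The pair $(Z_u,\mathcal G_u)$ can be simulated from $Z^{u+l}$. Applying Lemma II.4 conditionally on $\mathcal G_u$ therefore gives
$$P_e(X_u\mid Z^{u+l})\le C\big[P_e(X_u\mid W,\mathcal G_u)+I(W;Z_u\mid\mathcal G_u)\big].$$
Each index lies in at most two of the intervals $(a,t]$. By (7)–(9) and Lemma II.3, $L\le C\eta/\theta+Ce^{-y}$. Since $e^{-y}\le\eta\sqrt m$, we obtain $L\le C\eta\sqrt{my}$. ∎

**Proof of Theorem III.2(b).** The upper bound follows from (a), since $\Psi_m$ is nondecreasing. For the lower bound, assume $h>0$. Fix two inputs, and let $I>0$ be the mutual information of the uniform law on them. Draw a codebook $\mathcal C$ of $M\ge2$ words with i.i.d. letters from that law. For a uniform message $U$, put
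$$A_k=H(U\mid Z^k,\mathcal C),\qquad\varepsilon_k=P_e(X_k\mid Z^k,\mathcal C).$$
The columns are exchangeable, so $\varepsilon_k=P_e(X_u\mid Z^k,\mathcal C)$ for every $u\le k$. Thus Lemma A.1 applies to $(A_k,\varepsilon_k)$ whenever $k\le m$.

We first show that

$$A_{k-1}-A_k\le C\varepsilon_k.\tag{10}$$

With $p=P_{X_k|Z^{k-1},\mathcal C}$, the left side is $\mathbb EI(p)$, and $\varepsilon_k=\mathbb ER(p)$. Let $s$ be the smaller of the two masses of $p$. For a positive channel, $I(p)\le Cs$ and $R(p)\ge cs$. For an erasure channel, the posterior of $U$ is uniform on a list that is independent of the $k$th column. If the list is a singleton, $I(p)=0$. Otherwise $I(p)\le\log2$, while the mean of $s$ over that column is at least $1/8$, as in the proof of Theorem III.1(c). This proves (10).

Let $\imath_k$ be the information density of the first $k$ transmitted letters. It is a sum of $k$ bounded i.i.d. variables of mean $I$. Apply Jensen's inequality to the other codewords, then the inequality $\log(1+v)\le v^\lambda/\lambda$, and then Hoeffding's lemma. For $0<\lambda\le1$ this gives

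$$A_k\le\mathbb E\log(1+Me^{-\imath_k})\le\lambda^{-1}\exp\big(\lambda(\log M-kI)+C\lambda^2k\big).\tag{11}$$

Let $\gamma\in(0,1)$ be a small constant, chosen below. If $m<1/\gamma$, Lemma A.1 with $k=1$ and $M=2$ already gives the result. Otherwise put
$$y=\min\Big\{\gamma m,\ \log\Big(e+\frac1{h\sqrt m}\Big)\Big\}\ge1,\quad\lambda=\sqrt{y/m},\quad k_0=\lceil m/2\rceil,\quad M=\lceil e^{k_0I+\sqrt m}\rceil .$$
Then $A_{k_0}\ge\log M-k_0I\ge\sqrt m$. For $k_0+j\le m$, (11) gives $A_{k_0+j}\le\sqrt m\exp(Cy-\lambda jI)$. Choose $j=\lceil C_1\sqrt{my}\rceil$, with the constant $C_1$ large enough that this bound is at most $\sqrt m\,e^{-y}$. Then choose $\gamma$ small enough that $k_0+j\le m$.

Let $k_1\le k_0+j$ be the first index with $A_{k_1}\le\sqrt m\,e^{-y}$. Some $k\in(k_0,k_1]$ satisfies $A_k\le e^{-y/j}A_{k-1}$. For this $k$, (10) gives
$$\varepsilon_k\ge c\lambda A_{k-1}\ge c\lambda\max\{A_k,\ \sqrt m\,e^{-y}\}.$$
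Since $k\ge m/2$, Lemma A.1 yields
$$L_l^*(h)\ge c\min\{\sqrt y\,e^{-y},\ h\sqrt{my}\}.$$
The definition of $y$ implies $e^{-y}\ge c\min\{1,h\sqrt m\}$. The right side is therefore at least $c\min\{1,h\sqrt{my}\}\ge c\Psi_m(h)$. ∎

In the remaining proofs, write $q=p^*\Pi$, $\xi=\xi_{p^*}$ and $V=V(p^*)$. When applied to words, $p^*$, $q$ and $\Pi$ denote product laws.

**Proof of Theorem IV.1(a).** For words $x,z$ of length $m$, put
$$\imath(x,z)=\log\frac{\Pi(x,z)}{q(z)},\qquad d(x)=\sum_{u=1}^mD\big(\Pi(x_u,\cdot)\,\|\,q\big).$$
Then $d(x)-\imath(x,z)=\sum_u\xi(x_u,z_u)$. The value $d(x)$ depends only on the type $\tau$ of $x$. Put $M_\tau=\lceil e^{d(x)+1}\rceil$, and let $\pi_\tau$ be the $p^*$-probability of the type class.

*The source.* For every word $w$ whose length is a multiple of $m$, and every type $\tau$, draw $M_\tau$ words uniformly from the type class of $\tau$. All draws are independent, and together they form the code. Given the past $w$, the source chooses $\tau$ with probability $\pi_\tau$ and emits one of the $M_\tau$ words attached to $(w,\tau)$, chosen uniformly. Write $P(x|w)$ for this transition law. Its average over the code is $p^*(x)$. We take $n$ to be a multiple of $m$.

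*The entropy.* Let $(\mathbf X,\mathbf Z)$ be one block and its output. The sum of $\eta_t$ over the block is at most the entropy of $\mathbf X$ given $\mathbf Z$ and the past. A uniform word of type $\tau$ has output law at most $q/\pi_\tau$. Reveal the type and apply Jensen's inequality to the other codewords. The code average of this entropy is then at most

$$H(\tau)+\mathbb E\log\Big(1+\frac{M_\tau e^{-\imath(\mathbf X,\mathbf Z)}}{\pi_\tau}\Big)\le2H(\tau)+\mathbb E\Big(\sum_{u=1}^m\xi(X_u,Z_u)\Big)^++C.$$

Averaged over the code, the pairs $(X_u,Z_u)$ are i.i.d., and $H(\tau)=O(\log m)$. By the central limit theorem and uniform integrability, $\mathbb E_{\rm code}\,\eta\le(\alpha^*+o(1))/\sqrt l$, uniformly in $n$.

*Ambiguity accumulates.* Put $\zeta=-\log P(\mathbf X|w)-\imath(\mathbf X,\mathbf Z)$. Each block uses a previously unused part of the code. Averaged over the code, the successive values $\zeta_1,\zeta_2,\dots$ are therefore i.i.d., and they are bounded for fixed $m$.

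Counting repetitions of the emitted word gives $\mathbb E[P(\mathbf X|w)\mid\mathbf X]\le1/M_\tau+p^*(\mathbf X)$. By Jensen's inequality,
$$\mathbb E\zeta\ge-\mathbb E\log\big(e^{-1}+e^{d(\mathbf X)}p^*(\mathbf X)\big).$$
For each letter $x$, we have $p^*(x)\exp D(\Pi(x,\cdot)\|q)\le1$, with strict inequality if its row overlaps another row. Some two rows overlap, since otherwise $R$ would be linear and could not have a unique interior maximizer. So $e^{d(\mathbf X)}p^*(\mathbf X)$ is at most $1$ and tends to zero in probability as $m\to\infty$. Hence $\mathbb E\zeta>0$ for large $m$.

Fix such an $m$. For each code, Bayes' rule gives
$$P(X^{jm}\mid Z^{jm})=e^{-(\zeta_1+\dots+\zeta_j)}\,\frac{q(Z^{jm})}{P(Z^{jm})}.$$
The last ratio has mean at most one. By the law of large numbers, the left side tends to zero in probability. Consequently

$$\mathbb E\sum_wP(w\mid Z^{jm})^2\longrightarrow0\qquad(j\to\infty).\tag{12}$$

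*The loss.* Given $Z^{jm}$, the next two blocks have law
$$\nu(x,x')=\sum_wP(w\mid Z^{jm})\,P(x|w)P(x'|wx).$$
The variables $P(x|w)P(x'|wx)\in[0,1]$ are independent over $w$ and have mean $p^*(x)p^*(x')$. They are also independent of $Z^{jm}$ and the first $j$ levels of the code. By (12), $\nu$ converges in mean square to the i.i.d. law $p^*$.

A filter for a symbol in block $j+1$ sees nothing beyond block $j+2$. Bayes risk is Lipschitz in the prior, so the code average of its optimal loss tends to $R^*$. Thus $\mathbb E_{\rm code}L\to R^*$ as $n\to\infty$, and (2) implies $L\to R^*$ in probability over the code.

For large $l$, Markov's inequality shows that $\eta\le\alpha/\sqrt l$ with probability bounded away from zero, uniformly in $n$. Some sequence of codes therefore satisfies both $\eta\le\alpha/\sqrt l$ and $L\to R^*$. ∎

**Proof of Theorem IV.1(b).** Suppose that $\limsup_lL_l^*(\alpha/\sqrt l)=R^*$. Then there is a sequence of sources with
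$$l\to\infty,\qquad n/l\to\infty,\qquad\eta\le\alpha/\sqrt l,\qquad L\to R^*.$$
We show that $\alpha\ge\alpha^*$. By (2), continuity of $R$ and uniqueness of its maximizer,

$$\frac1n\sum_{u=1}^n\mathbb E\big\|P_{X_u|Z^{u-1},Z_{u+1}^{u+l}}-p^*\big\|_1\to0.\tag{13}$$

Fix positive integers $J,K,Q$. All $o(\cdot)$ terms below are for fixed $J,K,Q$. Put $b=\lceil l/J\rceil$ and $N=K(J+1)$. Starting at time zero, tile $\{1,\dots,n\}$ by intervals of length $l+Nb$, discarding the remainder. Choose one interval $(a,t]$ uniformly at random. Expectations below include this choice, while posterior probabilities are computed for fixed $a$. Let $B=(a+l,t]$, and split it into consecutive sub-blocks $B_1,\dots,B_N$ of length $b$.

Define
$$f_u=-\log P(X_u\mid X^{u-1},Z_u^{u+l})\ge0,\qquad F=\sum_{u=a+1}^tf_u.$$
By memorylessness, $f_u$ has mean $\eta_u$ for each fixed $u$. Hence

$$\mathbb EF\le(1+o(1))\,(l+Nb)\,\alpha/\sqrt l.\tag{14}$$

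*Step 1: resampling the noise.* Let $Y$ equal $Z$ outside $B$. On $B$, let $Y$ be a fresh channel output of the same source sequence $X$. Every hybrid sequence $(Y^u,Z_{u+1}^{n+l})$ then has the same joint law with $X$ as $Z$ does. Put

$$g_u=-\log P(X^u\mid Y^u,Z_{u+1}^{u+l}),\qquad p_u=P_{X_u\mid Y^{u-1},Z_{u+1}^{u+l}},$$

$$r_u=\log\frac{P(Z_{u+l}\mid X^{u-1},Z_u^{u+l-1})}{P(Z_{u+l}\mid Y^{u-1},Z_u^{u+l-1})}.$$

By Bayes' rule,
$$-\log P(X^u\mid Y^{u-1},Z_u^{u+l})=g_{u-1}+f_u-r_u.$$
The left side depends on $Z_u$ only through the additive term $\log[p_u\Pi(Z_u)/\Pi(X_u,Z_u)]$. Replacing $Z_u$ by $Y_u$ turns it into $g_u$. Summing over $u$ therefore gives

$$F=g_t-g_a+\sum_{u=a+1}^tr_u+\sum_{u\in B}\xi_{p_u}(X_u,Z_u)-\sum_{u\in B}\xi_{p_u}(X_u,Y_u).\tag{15}$$

We make three observations about this identity.

(i) The difference $g_t-g_a$ is measurable with respect to $\mathcal H=\sigma(a,X,Y)$. Its mean is nonnegative, because the entropies $H(X^t|Z^{t+l})$ telescope over the tiling and start at zero.

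(ii) Given $(X^{u-1},Y^{u-1},Z^{u+l-1})$, the law of $Z_{u+l}$ is the one in the numerator of $r_u$. So the conditional mean of $e^{-r_u}$ is at most one. Iterating gives
$$\mathbb E\Big(-\sum r_u\Big)^+\le\mathbb Ee^{-\sum r_u}\le1.$$

(iii) Replacing $\xi_{p_u}$ by $\xi$ in either of the last two sums changes that sum by $o(\sqrt l)$ in $L^2$. To see this, take $u<v$ in $B$. In the $Z$-sum, the difference term at $u$ has mean zero over $Z_u$, and the term at $v$ does not involve $Z_u$. In the $Y$-sum, the difference term at $v$ has mean zero over $Y_v$, and the term at $u$ does not involve $Y_v$. So the terms within each sum are orthogonal, and each error has second moment $\mathbb E\sum_{u\in B}\omega(p_u)$, where
$$\omega(p)=\sum_{x,z}p(x)\Pi(x,z)\big(\xi_p(x,z)-\xi(x,z)\big)^2.$$
This function is bounded: for a single pair $(X,Z)$ with input law $p$, we have $V(p)\le\mathbb E\log^2P(X|Z)\le|\mathcal A_X|$. It tends to zero as $p\to p^*$, since $p^*$ has full support. By (13), the second moment is $o(l)$.

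Put $\Delta=g_t-g_a-\sum_{u\in B}\xi(X_u,Y_u)$ and $T_i=b^{-1/2}\sum_{u\in B_i}\xi(X_u,Z_u)$. Then $\Delta$ is $\mathcal H$-measurable and $\mathbb E\Delta\ge0$. Since $F\ge0$, (15) yields

$$F\ge\Big(\Delta+\sqrt b\sum_{i=1}^NT_i\Big)^+-\mathcal E,\qquad\mathcal E\ge0,\quad\mathbb E\mathcal E=o(\sqrt l).\tag{16}$$

*Step 2: Gaussian approximation.* Let $\hat p_i$ be the empirical law of $X$ on $B_i$. By orthogonality of martingale differences, the empirical law of $Z$ on $B_i$ is within $O(b^{-1/2})$ in mean of both $\hat p_i\Pi$ and $b^{-1}\sum_{u\in B_i}P_{Z_u|Z^{u-1}}$. By (13) and Jensen's inequality, the latter converges in mean to $p^*\Pi$. Invertibility gives $\hat p_i\to p^*$ in probability.

Given $\mathcal H$, the variables $T_i$ are independent normalized sums of bounded, centered, independent terms. Their conditional variances tend to $V$ in probability.

Let $U_i$ be the conditional probability transform of $T_i$, randomized independently at atoms. Given $\mathcal H$, the $U_i$ are i.i.d. uniform on $(0,1)$, and $T_i$ is its own conditional quantile at level $U_i$. Let $\Gamma_i$ be the standard normal quantile at level $U_i$. The quantile coupling attains the Wasserstein-1 distance, so the central limit theorem and the bounded second moments give

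$$\mathbb E\big|T_i-\sqrt V\,\Gamma_i\big|\to0.\tag{17}$$

*Step 3: periodic noise.* Give $B_i$ the label $\lceil QU_i\rceil\in\{1,\dots,Q\}$. Let $\tilde{\mathbb P}$ be the law conditioned on the labels being periodic in $i$ with period $J+1$. Given $\mathcal H$, this event has the constant probability $Q^{-(N-J-1)}$. Thus $\tilde{\mathbb P}\le Q^N\mathbb P$, and the law of $(a,X,Y)$ is unchanged.

Under $\tilde{\mathbb P}$, any $J+1$ consecutive labels are still i.i.d. uniform given $\mathcal H$. Given $\mathcal H$ and all the labels, the pairs $(Z_{B_i},U_i)$ keep their original independent conditional laws. Hence any $J+1$ consecutive pairs keep their original joint law with $\mathcal H$.

A window $[u,u+l]$ meets at most $J+1$ sub-blocks, because $l\le Jb$. Since $f_u$ depends only on $X$ and the outputs in that window,

$$\tilde{\mathbb E}F=\mathbb EF.\tag{18}$$

For the same reason, (17) holds under $\tilde{\mathbb P}$, and $\Gamma:=\Gamma_1+\dots+\Gamma_{J+1}$ is $\mathcal N(0,J+1)$ and independent of $\mathcal H$. Also $\tilde{\mathbb E}\mathcal E\le Q^N\mathbb E\mathcal E=o(\sqrt l)$.

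If $i\equiv i'\pmod{J+1}$, then $U_i$ and $U_{i'}$ lie in the same interval of length $1/Q$. So $\tilde{\mathbb E}|\Gamma_i-\Gamma_{i'}|\le\delta_Q$, where $\delta_Q$ is twice the $L^1$ distance between the normal quantile function and its averages over these intervals. In particular, $\delta_Q\to0$ as $Q\to\infty$. It follows that
$$\tilde{\mathbb E}\Big|\sum_{i=1}^NT_i-K\sqrt V\,\Gamma\Big|\le N\sqrt V\,\delta_Q+o(1).$$

Take $\tilde{\mathbb E}$ in (16) and use (18). Then apply Jensen's inequality to $\Delta$, which is independent of $\Gamma$ and has nonnegative mean. We obtain
$$\frac{\mathbb EF}{\sqrt b}\ge K\sqrt{\frac{V(J+1)}{2\pi}}-N\sqrt V\,\delta_Q-o(1).$$
Comparing with (14), where $l/b\to J$, gives
$$\alpha\,\frac{J+K(J+1)}{\sqrt J}\ge K\sqrt{\frac{V(J+1)}{2\pi}}-N\sqrt V\,\delta_Q.$$
Letting $Q\to\infty$ and then $K\to\infty$ gives $\alpha\ge\alpha^*\sqrt{J/(J+1)}$. Letting $J\to\infty$ completes the proof. ∎
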